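# FedHalt: The Trade-off Between Training Speed and Causal Stopping in Federated Learning over Wireless Fog-Cloud Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over a wireless network pays for every global round, and the server must decide when to stop without seeing future losses. We determine the cost of this causality constraint when the objective is the training loss plus a price $c$ per round. For $\lambda$-strongly convex, $\mu$-smooth losses and aggregated gradient variance $\sigma^2$, let $\kappa_c=(\mu+\sigma^2/c)/\lambda$. We prove that a procedure with a time constant of $N$ rounds must, on some instance, overshoot its own lowest cost by $\Omega(c\kappa_c/N)$, for $\sqrt{\kappa_c}\lesssim N\lesssim\sqrt{\kappa_c\mu/\lambda}$. The bound covers all dimension-free randomized first-order methods with local updates, and all causal stopping rules. We give an algorithm, called $\mathsf{FedHalt}$, that attains it. With exact gradients, the loss of $\mathsf{FedHalt}$ is exactly convex at checkpoints $p$ rounds apart, so the best checkpoint in hindsight is identified causally for every price. For $p\le\sqrt{\mu/\lambda}$ the method is faster than gradient descent by a factor of order $p$, and no method with this convexity property halves the optimality gap faster in order.

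## I. Introduction

In a fog-cloud system, user devices train a shared model on their own data. Fog servers aggregate the updates and a cloud server maintains the global model [1], [2]. Every round uses airtime and energy, while the value of a further round eventually vanishes. The number of rounds is therefore a design variable, and it must be chosen while training is in progress.

Nguyen *et al.* [1] formulate this choice as the minimization of a weighted sum of loss and completion time. If that cost is convex in the round index, its first increase reveals the optimum. They use this rule, and they add a waiting period because non-i.i.d. data and sampling noise can trigger it too early. This leaves two questions. Which training methods have a convex cost? How much waiting is unavoidable, whatever the method?

### A. Related Works

**Causal stopping in FL.** The rule in [1] follows Mahmoudi *et al.* [3], who later developed FedCau [4]. These works stop a fixed training method and rely on diminishing returns. Stopping of local epochs is studied in [5]. Anytime-valid accuracy certificates for stochastic gradient descent are given in [6], [7]. Waiting for several unsuccessful checks is a familiar early-stopping heuristic [8].

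**Convexity of loss curves.** Barzilai, Shamir and Zamani [9] prove that gradient descent has a convex loss curve for step sizes up to $1.75/\mu$, and that this threshold is sharp. They ask what happens for other methods. Gradient descent needs on the order of $\kappa=\mu/\lambda$ rounds to halve the optimality gap, whereas accelerated methods need only $\sqrt\kappa$.

**Acceleration and lower bounds.** Our exact-gradient recursion is a variant of OGM-G [10], in the proximal form of [11]. Our stochastic recursion is Lan's accelerated method [12]. The hard instances use three known devices: splitting a chain between machines [13], flattening its links near zero [14], and revealing a gradient component with small probability [15]. The lower bounds in those works concern the effort needed to reach a given accuracy. They do not limit how promptly a method can stop on an instance where training is not worthwhile.

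### B. Research Gap and Main Contributions

To our knowledge, no earlier result relates the speed of a training method to how well it can be stopped. Our contributions are as follows.

- We prove a two-sided descent inequality for an accelerated block of $p$ rounds (Theorem 1). It makes the loss exactly convex at the block ends and gives hindsight regret at most $(p+1)c$.
- We analyze a patience rule for stochastic gradients, assuming only bounded variance and no similarity between users (Theorem 2).
- We prove matching lower bounds for arbitrary training methods and stopping rules (Theorem 3), and for methods with convex loss curves (Theorem 4). In particular, no method whose curve is convex at every round has an accelerated halving time.
- Together these results give the trade-off of Theorem 5:

$$
\text{overshoot}\times\text{time constant}\;\asymp\;\frac{\mu c+\sigma^2}{\lambda}.
$$

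*Paper Organization and Mathematical Notations:* Section II gives the model, Section III the algorithms, and Section IV the lower bounds. Longer proofs are in the appendices. We write $t_+=\max\{t,0\}$ and $\ln_+t=(\ln t)_+$. Constants in asymptotic notation are absolute, and numerical constants are not optimized.

**Table I: Main Notations**

| Symbol | Meaning |
|---|---|
| $J$, $L$ | Number of users; gradient calls per user per round |
| $\mathbf w^g$, $\tau$ | Global model after round $g$; stopping round |
| $F^*$, $\Delta$ | Minimum loss; initial gap $F(\mathbf w^0)-F^*$ |
| $c$, $C(g)$ | Price of a round; cost after $g$ rounds |
| $\kappa$, $\kappa_c$ | $\mu/\lambda$ and $(\mu+\sigma^2/c)/\lambda$ |
| $W$, $N$ | Overshoot; time constant |

## II. Preliminaries and Definitions

### A. Wireless Fog-Cloud Computing Model

A cloud server (CS) communicates with $J\ge2$ users (UEs) through fog servers. The resource allocation fixes the duration $T$ of a round, which we take to be constant. The cost in [1] is then $\alpha F(\mathbf w^g)/F_0+(1-\alpha)gT/T_0$, where $\alpha\in(0,1)$ is a priority parameter and $F_0,T_0$ are reference values. After rescaling, it becomes

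$$
C(g)=F(\mathbf w^g)+cg,\qquad c=\frac{(1-\alpha)F_0T}{\alpha T_0}. \tag{1}
$$

In our algorithms, each UE uploads one gradient and at most one loss value per round. The fog servers only add these quantities.

### B. Federated Learning Model

The global loss is $F=\frac1J\sum_jF_j$, with minimizer $\mathbf w^*$. The initial model is $\mathbf w^0=\mathbf 0$. The *gap* of a model $\mathbf w$ is $F(\mathbf w)-F^*$.

**Assumption 1.** Each $F_j$ is $\lambda$-strongly convex and $\mu$-smooth, and $\kappa\ge2$.

**Assumption 2.** UE $j$ can evaluate $F_j$ exactly, as in [1]. A gradient call returns an unbiased estimate of $\nabla F_j$ with variance at most $\gamma^2$, using fresh randomness. We set $\sigma^2=\gamma^2/(JL)$.

An *instance* is a family of losses and gradient oracles satisfying these assumptions. To make the model dimension-free, we work in the sequence space $\ell_2$. The upper bounds also hold in every $\mathbb R^q$.

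**Definition 1.** In each round of a *procedure*, every UE makes at most $L$ gradient calls and $L$ loss evaluations. Its query points may depend on all information from earlier rounds, on its own replies in the current round, and on shared randomness. After round $g$, the CS announces a model $\mathbf w^g$ and decides whether to stop. The procedure knows $\lambda,\mu,\sigma,c$, but not $F^*$ or $\Delta$.

**Definition 2.** A procedure has *overshoot* at most $W$ if, on every instance,

$$
\mathbb E\Big\{C(\tau)-\min_{0\le g\le\tau}C(g)\Big\}\le W. \tag{2}
$$

Its *regret* is defined in the same way, except that the minimum also covers the rounds that would have followed without stopping. It has *time constant* $N$ if, on every instance,

$$
\mathbb E\{C(\tau)\}-F^*\le cN+\min_{t\ge0}\big(\Delta e^{-t/N}+ct\big). \tag{3}
$$

Condition (3) asks the procedure to come within $N$ rounds of the best cost available on the curve $\Delta e^{-t/N}$. It excludes both slow training and premature stopping, and it becomes weaker as $N$ grows. Regret is always at least overshoot.

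**Remark 1.** The discrete convexity used in [1, Proposition 1] does not follow from a non-increasing loss. Take two UEs with losses $\frac52x^2+x+\frac12y^2$ and $\frac32x^2-x+\frac12y^2$. Run federated averaging with two exact local steps of size $1/20$, starting from $(0,y^0)$. Then

$$
F(\mathbf w^g)=a(1-r^g)^2+\tfrac12(y^0)^2s^g,\qquad a>0,\quad r=0.6425<s=0.95^4 .
$$

Choose the smallest $y^0>0$ for which this sequence is non-increasing. One decrement is then zero, while all sufficiently late decrements are positive. Hence $C$ is not convex.

## III. $\mathsf{FedHalt}$: Proposed Algorithm Design

Both versions of the algorithm work in blocks of rounds. The model announced at the end of a block is a *checkpoint*, and $\mathbf w^0$ is the first checkpoint. Between checkpoints, the announced model does not change.

### A. Exact Gradients

**Algorithm 1: $\mathsf{FedHalt}$ with exact gradients**

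*Input:* block length $p$. Set $\theta_{p+1}=0$ and $\theta_k=\big(1+\sqrt{1+4\theta_{k+1}^2}\big)/2$ for $k=p,\dots,1$.

For $n=0,1,\dots$:

1. Set $\mathbf y_0=\mathbf w^{np}$. In one round, collect $F(\mathbf y_0)$ and $\mathbf g_0=\nabla F(\mathbf y_0)$.
2. If $n\ge1$ and $C(np)\ge C((n-1)p)$, stop and output $\mathbf w^{np}$.
3. Set $\mathbf y_1=\mathbf x_0=\mathbf y_0-\mathbf g_0/\mu$ and $\mathbf d_1=\mathbf 0$.
4. For $k=1,\dots,p-1$, collect $\mathbf g_k=\nabla F(\mathbf y_k)$ in one round and set
$$
\mathbf x_k=\mathbf y_k-\frac{\mathbf g_k}{\mu},\qquad
\mathbf d_{k+1}=\mathbf d_k+\frac{\mathbf g_k-\mathbf d_k}{\theta_k},\qquad
\mathbf y_{k+1}=\mathbf x_k-\frac{2\theta_{k+1}-1}{\mu}\,\mathbf d_{k+1}.
$$
5. Announce $\mathbf w^{(n+1)p}=\mathbf y_p$.

**Theorem 1.** *Let $F$ be convex and $\mu$-smooth, and let $\Gamma=\theta_1^2/\mu\ge(p+1)^2/(4\mu)$. If one block maps $\mathbf w$ to $\mathbf w^+$, then*

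$$
\Gamma\|\nabla F(\mathbf w^+)\|^2\;\le\;F(\mathbf w)-F(\mathbf w^+)\;\le\;\Gamma\|\nabla F(\mathbf w)\|^2. \tag{4}
$$

*Proof:* See Appendix A. ∎

The left inequality is essentially the OGM-G guarantee [10], [11]. The new fact is that the right inequality holds with the same constant. No smaller constant is possible on the right, and no larger one on the left, because both are equalities for linear $F$.

**Corollary 1.** *Let Assumption 1 hold, with $\sigma=0$ and $1\le p\le\sqrt\kappa$. Along the checkpoints of Algorithm 1, the loss is non-increasing and convex, and the gradient norm is non-increasing. For every $c>0$, if the algorithm stops at index $n$, then round $(n-1)p$ minimizes $C$ over the entire unstopped run. The regret is at most $(p+1)c$, and the time constant is $N=3\kappa/p$.*

*Proof:* By (4), the decrease in the block after a checkpoint $\mathbf w$ is at most $\Gamma\|\nabla F(\mathbf w)\|^2$. This in turn is at most the decrease in the block before $\mathbf w$. The monotonicity and convexity claims follow, and so does the optimality of round $(n-1)p$. The algorithm stops $p+1$ rounds later with no larger loss.

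Since $\|\nabla F\|^2\ge2\lambda(F-F^*)$, each block divides the gap by at least $1+p^2/(2\kappa)\ge e^{p^2/(3\kappa)}$. The gap at a checkpoint round $g$ is therefore at most $\Delta e^{-g/N}$. Round $t$ in (3) up to a multiple of $p$, and use $2p+1\le N$. ∎

### B. Stochastic Gradients

With noise, one unprofitable block is not enough evidence to stop. The second version extends a block only while it pays for itself, and stops after $m$ checkpoints without improvement.

**Algorithm 2: $\mathsf{FedHalt}$ with stochastic gradients**

*Input:* integers $1\le p\le P\le\sqrt{\kappa_c}$, with $P/p$ a power of two. Set

$$
\eta=\frac1{4\max\{\mu,\lambda P^2\}},\qquad
\epsilon=\frac{\min\{1,P^2/\kappa\}}{64},\qquad
m=\Big\lceil\log_2\frac4\epsilon\Big\rceil .
$$

1. Start a block from the latest checkpoint $\mathbf w$, with $\mathbf x_0=\mathbf z_0=\mathbf w$.
2. In round $k$ of the block, collect $F(\mathbf x_{k-1})$ and the average $\hat{\mathbf g}_k$ of all $JL$ gradient calls at $\mathbf y_k$, where
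$$
\mathbf y_k=\frac{(k-1)\mathbf x_{k-1}+2\mathbf z_{k-1}}{k+1},\qquad
\mathbf z_k=\mathbf z_{k-1}-\eta k\,\hat{\mathbf g}_k,\qquad
\mathbf x_k=\frac{(k-1)\mathbf x_{k-1}+2\mathbf z_k}{k+1}.
$$
3. For $k\in\{p,2p,4p,\dots,P\}$, test after round $k+1$ whether $F(\mathbf w)-\min_{i\le k}F(\mathbf x_i)>2c(k+1)$.
4. End the block at the first failed test, or after the test at $k=P$. Announce the best of $\mathbf x_0,\dots,\mathbf x_k$.
5. Stop if each of the last $m$ checkpoints failed to lower the smallest earlier value of $C$. Otherwise return to Step 1.

**Lemma 1.** *Let $A_k=\eta k(k+1)/2$. Conditionally on a block starting with gap $D>0$, its recursion satisfies, for every $1\le k\le P$,*

$$
\Pr\Big\{F(\mathbf w)-\min_{i\le k}F(\mathbf x_i)<\frac{\lambda A_kD}{8}\Big\}\le\frac{704\,\sigma^2}{\lambda kD}.
$$

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 has time constant $2^{18}\kappa_c/p$. Its overshoot is at most $m(p+1)c$ on every sample path. With the largest admissible $P$, the overshoot is at most $20pc$.*

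*Proof:* See Appendix B, which also proves Lemma 1. ∎

**Remark 2.** As in [1], the cost (1) is measured at the announced models. A stricter accounting would also count every intermediate iterate $\mathbf x_i$ in (2). In that case take $P=p$. Each iterate is then followed within $p+1$ rounds by a checkpoint that is at least as good, so the overshoot is at most

$$
(m+1)(p+1)c=O\big(pc\log(2+\kappa/p^2)\big).
$$

If $\sigma=0$, one may take $m=1$ (see Appendix B), and the logarithm disappears. The lower bounds below hold under either accounting.

## IV. Limits of Causal Stopping over Wireless Fog-Cloud Systems

### A. Indistinguishable Instances

We compare an instance $\mathsf A$, on which little can be gained, with an instance $\mathsf B$, on which much can be gained. Two coupled runs *agree for $k$ rounds* if they receive the same replies in rounds $1,\dots,k$ and $F^{\mathsf A}(\mathbf w^g)=F^{\mathsf B}(\mathbf w^g)$ for $0\le g\le k$. The first lemma uses non-i.i.d. data without noise. The second uses noise with identical data. Both are proved in Appendix C.

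**Lemma 2.** *Fix a procedure, an integer $k\ge1$, $D>0$ and $\rho\in(0,1)$. There are instances with exact gradients such that*

$$
\Delta_{\mathsf A}\le D,\qquad \Delta_{\mathsf B}\ge\frac{\kappa D}{24(k+2)^2},
$$

*and the runs agree for $k$ rounds with probability at least $1-\rho$.*

**Lemma 3.** *Let $\sigma>0$, $W\ge c\sqrt{\kappa_c/\kappa}$ and $k=\lfloor8W/c\rfloor$. There is a random pair of instances with nonrandom gaps*

$$
\Delta_{\mathsf A}\le W,\qquad \Delta_{\mathsf B}\ge\frac{\sigma^2c}{512\lambda W},
$$

*on which the runs of any procedure agree for $k$ rounds with probability at least $3/4$.*

### B. Lower Bounds

**Theorem 3.** *Let $W\ge c\sqrt{\kappa_c/\kappa}$. Suppose that a procedure has time constant $N$ and satisfies $\mathbb E\{C(\tau)\}\le C(0)+W$ on every instance, which holds in particular if its overshoot is at most $W$. Then*

$$
W(W+6cN)\ge\frac{\kappa_cc^2}{6000}. \tag{5}
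$$

*Proof:* Let $k=\lfloor8W/c\rfloor$. Since $W\ge c$, we have $k+2\le10W/c$. Lemma 2 with $D=W$ and $\rho=1/4$ gives $\Delta_{\mathsf B}\ge\kappa c^2/(2400W)$. Lemma 3 gives $\Delta_{\mathsf B}\ge(\kappa_c-\kappa)c^2/(512W)$. One of the two pairs therefore has $\Delta_{\mathsf B}\ge\kappa_cc^2/(3000W)$. Use that pair, averaging over it if it is random.

On $\mathsf A$, the hypothesis gives $c\,\mathbb E\{\tau\}\le W+\Delta_{\mathsf A}\le2W$. Hence $\Pr\{\tau>k\}\le1/4$. With probability at least $1/2$, the runs agree and both stop by round $k$. On that event,

$$
F^{\mathsf B}(\mathbf w^\tau)=F^{\mathsf A}(\mathbf w^\tau)\ge F^{\mathsf B}(\mathbf 0)-W .
$$

Applying (3) to $\mathsf B$ with $t=2N$ gives

$$
\tfrac12(\Delta_{\mathsf B}-W)\le3cN+\tfrac14\Delta_{\mathsf B}.
$$

Thus $\Delta_{\mathsf B}\le2W+12cN$, which proves (5). ∎

**Theorem 4.** *Let $\sigma=0$. Suppose that a training method makes $n\mapsto\mathbb E\{F(\mathbf w^{np})\}$ convex on every instance. Then, on some instance with $\Delta>0$,*

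$$
\mathbb E\{F(\mathbf w^{np})\}-F^*\ge\Delta\Big(1-\frac{48n(p+2)^2}{\kappa}\Big)\qquad\text{for all }n .
$$

*In particular, no checkpoint before round $\kappa/(864p)$ halves the expected gap.*

*Proof:* Put $\rho=24(p+2)^2/\kappa$. The claim is trivial if $\rho\ge1$. Otherwise apply Lemma 2 with $k=p$ and $D=1$, so that $\rho\Delta_{\mathsf B}\ge1$. On $\mathsf B$, the expected decrease over the first $p$ rounds is at most $1+\rho\Delta_{\mathsf B}\le2\rho\Delta_{\mathsf B}$. By convexity, no later block has a larger expected decrease. ∎

For $p\le\sqrt\kappa$, Algorithm 1 halves the gap within $4\kappa/p$ rounds. The optimal halving time of a method whose curve is convex at spacing $p$ is therefore $\Theta(\kappa/p)$, whatever the number of local updates.

### C. The Trade-off

**Theorem 5.** *Let $K=2^{19}$ and $K\sqrt{\kappa_c}\le N\le\sqrt{\kappa\kappa_c}/K$. The least overshoot among all procedures with time constant $N$ is*

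$$
\Theta\Big(\frac{c\kappa_c}{N}\Big)=\Theta\Big(\frac{\mu c+\sigma^2}{\lambda N}\Big).
$$

*If $\sigma=0$, the least regret has the same order. Moreover, whenever $\kappa>42000$, no procedure has a time constant below $\sqrt{\kappa_c/42000}$.*

*Proof:* The value $W=c\kappa_c/(KN)$ satisfies $c\sqrt{\kappa_c/\kappa}\le W\le cN$ and violates (5). This gives the lower bound. For the upper bound, use Theorem 2 with $p=\lceil2^{18}\kappa_c/N\rceil\le\sqrt{\kappa_c}$. For the regret, use Corollary 1 with $p=\lceil3\kappa/N\rceil$.

Finally, (3) with $t=0$ gives $\mathbb E\{C(\tau)\}\le C(0)+cN$. Apply Theorem 3 with $W=\max\{cN,c\sqrt{\kappa_c/\kappa}\}$ to obtain $W^2\ge\kappa_cc^2/42000$. When $\kappa>42000$, the maximum must be $cN$. ∎

**Remark 3.** Suppose that $\sigma=0$ and that a method satisfies $\mathbb E\{F(\mathbf w^g)\}-F^*\le\Delta e^{1-g/H}$. If some stopping rule has regret $R$, comparison with round $\lceil t+H\rceil$ gives time constant $H+1+R/c$. By (5), for large $\kappa$, every accelerated method with $H=O(\sqrt\kappa)$ has regret $\Omega(c\sqrt\kappa)$ under every causal rule. Gradient descent, which is the case $p=1$ of Algorithm 1, has regret at most $2c$.

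## V. Conclusion

We determined, up to constant factors, how the speed of federated training limits the precision of causal stopping. With exact gradients, the discrete convexity sought in [1] can be obtained at checkpoints $p$ rounds apart, and it permits a speed-up of order $p$ and no more. With noise, the same trade-off holds for the overshoot, with $\mu$ replaced by $\mu+\sigma^2/c$.

Two questions remain open under noise. The first is whether the logarithm in Remark 2 is necessary. The second is the optimal regret against a continuing run: for Algorithm 2, Appendix B gives $O(cN)$, which matches the lower bound only at the fastest speed. Time-varying round durations and numerical evaluation are not treated here.

## Appendix A: Proof of Theorem 1

Dividing $F$ by $\mu$, we may assume $\mu=1$. We have $\theta_p=1$, $\theta_k^2-\theta_k=\theta_{k+1}^2$ and $\theta_k\ge\theta_{k+1}+\frac12$, so $\theta_1\ge(p+1)/2$. For the analysis, define $\mathbf g_p,\mathbf x_p,\mathbf d_{p+1}$ by the formulas of Step 4. Then $\mathbf d_{p+1}=\mathbf g_p$, and for $1\le k\le p$,

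$$
\mathbf g_k-\mathbf d_k=\theta_k(\mathbf d_{k+1}-\mathbf d_k),\qquad
\mathbf v_k:=\mathbf x_k-\mathbf x_{k-1}=-\theta_k(\mathbf d_k+\mathbf d_{k+1}). \tag{A.1}
$$

For $1\le k<p$, let $t_k=\theta_{k+1}^{-2}-\theta_k^{-2}=1/(\theta_k\theta_{k+1}^2)$. The recursion gives $\mathbf d_{k+1}/\theta_{k+1}^2=\mathbf d_k/\theta_k^2+t_k\mathbf g_k$, and hence

$$
\mathbf d_i=\theta_i^2\sum_{k=1}^{i-1}t_k\mathbf g_k\qquad(1\le i\le p). \tag{A.2}
$$

Put $h_k=F(\mathbf y_k)-\frac12\|\mathbf g_k\|^2$. The standard inequality $F(\mathbf y_i)\ge F(\mathbf y_k)+\langle\mathbf g_k,\mathbf y_i-\mathbf y_k\rangle+\frac12\|\mathbf g_i-\mathbf g_k\|^2$ [16, Theorem 2.1.5] is equivalent to

$$
h_i-h_k\ge\langle\mathbf g_k,\mathbf x_i-\mathbf x_k\rangle\qquad(0\le i,k\le p). \tag{A.3}
$$

### A. Lower Estimate of the Decrease

Add (A.3) for the pairs $(k-1,k)$ with weights $\theta_k^{-2}$, $1\le k\le p$, and for the pairs $(p,k)$ with weights $t_k$, $1\le k<p$. The left sides telescope. By (A.2) and then (A.1),

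$$
\frac{h_0-h_p}{\theta_1^2}\ge\sum_{k=1}^p\frac{\langle\mathbf d_k-\mathbf g_k,\mathbf v_k\rangle}{\theta_k^2}
=\sum_{k=1}^p\big(\|\mathbf d_{k+1}\|^2-\|\mathbf d_k\|^2\big)=\|\mathbf g_p\|^2 .
$$

Therefore

$$
F(\mathbf y_0)-F(\mathbf y_p)\ge\big(\theta_1^2-\tfrac12\big)\|\mathbf g_p\|^2+\tfrac12\|\mathbf g_0\|^2. \tag{A.4}
$$

### B. Upper Estimate of the Decrease

By (A.1), $\mathbf x_0-\mathbf x_p=\mathbf g_p+\sum_{i=2}^p(\theta_{i-1}+\theta_i)\mathbf d_i$. Since $\theta_{i-1}+\theta_i=\theta_{i-1}^2-\theta_{i+1}^2$,

$$
\sum_{i=k+1}^p\theta_i^2(\theta_{i-1}+\theta_i)=\theta_k^2\theta_{k+1}^2 .
$$

Substituting (A.2) yields $\mathbf y_0-\mathbf y_p=\mathbf g_0+\sum_{k=1}^{p-1}\theta_k\mathbf g_k$. The coefficients in this expression add up to $\theta_1^2$. With $\tilde{\mathbf g}_k=\mathbf g_k-\mathbf g_0$, convexity gives

$$
F(\mathbf y_0)-F(\mathbf y_p)\le\theta_1^2\|\mathbf g_0\|^2+\sum_{k=1}^{p-1}\theta_k\langle\tilde{\mathbf g}_k,\mathbf g_0\rangle. \tag{A.5}
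$$

We show that the last sum is nonpositive. Let $b_k=1-\theta_k^2/\theta_1^2$. This sequence increases from $b_1=0$ and satisfies $b_{k+1}=b_k+(1-b_k)/\theta_k$. Set $\tilde{\mathbf d}_k=\mathbf d_k-b_k\mathbf g_0$. Then $\tilde{\mathbf d}_1=\mathbf 0$, and (A.1) becomes

$$
\begin{aligned}
\tilde{\mathbf g}_k&=\big(\theta_k-\tfrac12\big)(\tilde{\mathbf d}_{k+1}-\tilde{\mathbf d}_k)+\tfrac12(\tilde{\mathbf d}_k+\tilde{\mathbf d}_{k+1}),\\
\mathbf v_k&=-\theta_k(b_k+b_{k+1})\mathbf g_0-\theta_k(\tilde{\mathbf d}_k+\tilde{\mathbf d}_{k+1}).
\end{aligned}
\tag{A.6}
$$

For each $n\le p$, inequality (A.3) gives

$$
\langle\mathbf g_0,\mathbf x_n-\mathbf x_0\rangle\le h_n-h_0\le\sum_{k=1}^n\langle\mathbf g_k,\mathbf v_k\rangle .
$$

Thus $\sum_{k=1}^n\langle\tilde{\mathbf g}_k,\mathbf v_k\rangle\ge0$. Inserting (A.6), with $\omega_k=\theta_k(\theta_k-\frac12)$, we obtain

$$
\begin{aligned}
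S_n:=\sum_{k=1}^n(b_k+b_{k+1})\theta_k\langle\tilde{\mathbf g}_k,\mathbf g_0\rangle
&\le-\sum_{k=1}^n\theta_k\langle\tilde{\mathbf g}_k,\tilde{\mathbf d}_k+\tilde{\mathbf d}_{k+1}\rangle\\
&\le-\sum_{k=1}^n\omega_k\big(\|\tilde{\mathbf d}_{k+1}\|^2-\|\tilde{\mathbf d}_k\|^2\big)\le0 .
\end{aligned}
$$

The last step is summation by parts: the $\omega_k$ are positive and decreasing, and $\tilde{\mathbf d}_1=\mathbf 0$.

The weights $1/(b_k+b_{k+1})$ are also positive and decreasing. A second summation by parts therefore writes the sum in (A.5) as a nonnegative combination of $S_1,\dots,S_{p-1}$. This proves the right inequality of (4).

Combining it with (A.4) gives $\|\mathbf g_p\|\le\|\mathbf g_0\|$. Then (A.4) gives the left inequality. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

### A. Proof of Lemma 1

Let $t=\lambda A_k/4\le1$ and $\mathbf u=\mathbf w+t(\mathbf w^*-\mathbf w)$, so that $F(\mathbf u)\le F(\mathbf w)-tD$. Define

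$$
\Psi_i=A_i\big(F(\mathbf x_i)-F(\mathbf u)\big)+\tfrac12\|\mathbf z_i-\mathbf u\|^2 .
$$

Strong convexity gives $\Psi_0\le B:=t^2D/\lambda=A_ktD/4$.

Write $a_i=\eta i$, $\mathbf g_i=\nabla F(\mathbf y_i)$ and $\boldsymbol\xi_i=\hat{\mathbf g}_i-\mathbf g_i$. We have $\mathbf x_i-\mathbf y_i=-a_i^2\hat{\mathbf g}_i/A_i$ and $\mu a_i^2/A_i\le1/2$. Smoothness and convexity give

$$
A_iF(\mathbf x_i)\le A_{i-1}F(\mathbf x_{i-1})+a_iF(\mathbf u)+a_i\langle\mathbf g_i,\mathbf z_{i-1}-\mathbf u\rangle-a_i^2\langle\mathbf g_i,\hat{\mathbf g}_i\rangle+\tfrac14a_i^2\|\hat{\mathbf g}_i\|^2 .
$$

Expand $\|\mathbf z_i-\mathbf u\|^2$ and use $\langle\boldsymbol\xi_i,\hat{\mathbf g}_i\rangle-\frac14\|\hat{\mathbf g}_i\|^2\le\|\boldsymbol\xi_i\|^2$. The result is

$$
\Psi_i\le\Psi_{i-1}+a_i\langle\boldsymbol\xi_i,\mathbf u-\mathbf z_{i-1}\rangle+a_i^2\|\boldsymbol\xi_i\|^2. \tag{B.1}
$$

Let $\nu$ be the first index with $F(\mathbf x_\nu)<F(\mathbf u)$, and put

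$$
M_n=\sum_{i\le\min\{n,\nu\}}a_i\langle\boldsymbol\xi_i,\mathbf u-\mathbf z_{i-1}\rangle,\qquad
Q=\sum_{i\le k}a_i^2\|\boldsymbol\xi_i\|^2,\qquad
V=\sigma^2\sum_{i\le k}a_i^2 .
$$

Then $M_n$ is a square-integrable martingale and $\mathbb E\{Q\}\le V$. For $n\le k$, on the event $\{\nu>n\}$, (B.1) gives $\frac12\|\mathbf z_n-\mathbf u\|^2\le B+|M_n|+Q$. Hence $s^2:=\mathbb E\{M_k^2\}$ satisfies $s^2\le2V(B+s+V)$. Since $2Vs\le s^2/2+2V^2$, we get $s^2\le4VB+8V^2$.

On the event in the lemma, $F(\mathbf x_i)-F(\mathbf u)>tD/2$ for all $i\le k$. Thus $\nu>k$ and $\Psi_k>2B$, which forces $M_k+Q>B$. If $V\le B/8$, the inequalities of Chebyshev and Markov bound the probability by

$$
\frac{4s^2}{B^2}+\frac{2V}{B}\le\frac{22V}{B}.
$$

If $V>B/8$, the bound $22V/B$ is trivial. Finally, $V\le\sigma^2a_kA_k$ and $B=\lambda A_k^2D/16$, so $V/B\le32\sigma^2/(\lambda kD)$. ∎

### B. Proof of Theorem 2

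*Overshoot.* The checkpoint losses are non-increasing. There are three kinds of blocks.

- A block that fails its first test raises $C$ by at most $c(p+1)$.
- A block that fails a later test $k$ has gained more than $2c(k/2+1)>c(k+1)$, so it lowers $C$.
- A block that passes all tests lowers $C$ by more than $c(P+1)\ge c(p+1)$.

The algorithm stops $m$ blocks after the minimum of $C$ so far, so the overshoot is at most $m(p+1)c$. The largest admissible $P$ has $P^2>\kappa/4$, which gives $m\le10$.

*Progress of one block.* Consider the run with Step 5 switched off, and let $Y=2^{15}c\kappa_c/p$. The parameter choices give

$$
\frac1{\lambda\eta}\le4\kappa_c,\qquad \frac{P+1}{\epsilon}\le\frac{128\kappa_c}{p},\qquad cm(P+1)\le Y, \tag{B.2}
$$

where the last inequality uses $m\le4/\epsilon$. Call a block *good* if it passes all tests and multiplies the gap by at most $1-\epsilon$. Otherwise call it *bad*.

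If the initial gap $D$ exceeds $Y$, then $\lambda A_kD/8>2c(k+1)$ for all $k\ge p$. Also $\lambda A_P/8\ge\epsilon$. Summing Lemma 1 over $k=p,2p,\dots,P$ therefore shows that

$$
\Pr\{\text{the block is bad}\mid\text{past}\}\le\frac{1408\,\sigma^2}{\lambda pD}\le\frac{Y}{16D}. \tag{B.3}
$$

*Gap at stopping.* Let $D_\tau$ be the final gap, and fix $y=2^iY$ with $i\ge0$. Suppose that $D_\tau\in(y,2y]$. The last $m$ blocks did not lower $C$ in total, so at least $m/2$ of them were bad. Their total gain was at most $cm(P+1)\le Y$. Hence all of them began with gap above $y$, and the first began with gap in $(y,3y]$.

At most $1+(\ln3)/\epsilon\le2/\epsilon$ good blocks can begin with gap in $(y,3y]$. Each block beginning there is good with conditional probability at least $1/2$. The expected number of checkpoints with gap in this range is thus at most $4/\epsilon\le2^m$.

By (B.3), from any checkpoint, the probability that at least $m/2$ of the next $m$ blocks begin above $y$ and are bad is at most

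$$
2^m\Big(\frac{Y}{16y}\Big)^{m/2}=2^{-m}2^{-im/2}.
$$

Since $m\ge8$, a union bound gives $\Pr\{D_\tau\in(y,2y]\}\le4^{-i}$. Consequently

$$
\mathbb E\{D_\tau\}\le Y+\sum_{i\ge0}2^{i+1}4^{-i}Y=5Y. \tag{B.4}
$$

If $\sigma=0$, no block beginning above $Y$ is bad, so $D_\tau\le Y$ even with $m=1$. In all cases, the regret is at most the overshoot plus $\mathbb E\{D_\tau\}$.

*Total cost.* Let $g_1$ be the first checkpoint round with gap at most $Y$. Reaching it takes at most $1+\epsilon^{-1}\ln_+(\Delta/Y)$ good blocks, and at most twice as many blocks in expectation. By (B.2),

$$
c\,\mathbb E\{g_1\}\le Y\big(1+\ln_+(\Delta/Y)\big).
$$

If $\tau<g_1$, then $C(\tau)-F^*\le D_\tau+cg_1$. Otherwise the overshoot bound gives $C(\tau)-F^*\le2Y+cg_1$. With (B.4),

$$
\mathbb E\{C(\tau)\}-F^*\le8Y+Y\ln_+(\Delta/Y).
$$

For every $t\ge0$, we have $Y\ln_+(\Delta/Y)\le\Delta e^{-ct/Y}+ct$. Hence (3) holds with $N=8Y/c=2^{18}\kappa_c/p$. ∎

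## Appendix C: Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

*Instances.* Put $n=k+2$, $s=\mu/12$, $a=\sqrt{sD/n}$ and $\delta=D/(2an)$. Distinct coordinate vectors $\mathbf u_1,\dots,\mathbf u_n$ will be chosen below. Write $x_i=\langle\mathbf u_i,\mathbf x\rangle$ and $x_{n+1}=0$. Define *link* $i$ by $\phi_i(\mathbf x)=\frac12(x_i-x_{i+1}-\delta)_+^2$, and let

$$
F^{\mathsf B}(\mathbf x)=\frac\lambda2\|\mathbf x\|^2-ax_1+s\sum_{i=1}^{n-1}\phi_i(\mathbf x),\qquad
F^{\mathsf A}=F^{\mathsf B}+s\phi_n .
$$

Split the UEs into two groups, each of size at least $J/3$. Every UE holds the first two terms. One group holds the odd links and the other the even links. In a group of size $J'$, each link has weight $sJ/J'\le3s$. Links of equal parity use disjoint coordinates, so each local loss is $\lambda$-strongly convex with smoothness at most $\lambda+6s\le\mu$.

*Gaps.* Both losses vanish at $\mathbf 0$. With $r_i=(x_i-x_{i+1}-\delta)_+$, we have $x_1\le n\delta+\sum_ir_i$. Hence

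$$
F^{\mathsf A}\ge-an\delta+\sum_{i=1}^n\Big(\frac s2r_i^2-ar_i\Big)\ge-an\delta-\frac{na^2}{2s}=-D .
$$

At $\mathbf x=\frac a{\lambda n}\sum_i\mathbf u_i$, we have $F^{\mathsf B}=-a^2/(2\lambda n)=-\kappa D/(24n^2)$.

*Agreement.* Consider a reference run of $k$ rounds in which the replies in round $g$ omit all links with index above $g$. For $2\le i\le n$, let $\mathcal Q_i$ consist of

- all points queried or announced in rounds up to $i-2$, and
- the points queried in round $i-1$, if there is one, by the group holding link $i$.

In round $i-1$, that group uses only links up to $i-2$. Thus $\mathcal Q_i$ is a finite random set determined by $\mathbf u_1,\dots,\mathbf u_{i-1}$ and the procedure's randomness.

The coordinates of each vector in $\ell_2$ tend to zero. We can therefore fix $\mathbf u_1$ and choose $\mathbf u_2,\dots,\mathbf u_n$ in turn, deterministically, so that

$$
\Pr\{|x_i|\le\delta/2\text{ for all }\mathbf x\in\mathcal Q_i\}\ge1-\rho/n .
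$$

Suppose that all these events occur. A point queried in round $g$ by a holder of link $i>g$ lies in $\mathcal Q_i$, and also in $\mathcal Q_{i+1}$ if $i<n$. Both $\phi_i$ and its gradient vanish there. By induction on the queries, the runs on $\mathsf A$ and $\mathsf B$ equal the reference run. All models announced by round $k=n-2$ lie in $\mathcal Q_n$, where $\phi_n=0$. ∎

### B. Proof of Lemma 3

*Instances.* Put $b^2=\sigma^2c/(64W)$, $r=W/b$, $M=k(2JL+1)$ and $d=33M$. Draw $\mathbf u$ uniformly from the unit sphere of the first $d$ coordinates, and let

$$
\psi(\mathbf x)=\tfrac12\sqrt{\|\mathbf x\|^2+r^2}-\langle\mathbf u,\mathbf x\rangle .
$$

Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{1,(1+t/r)_+\}$. It is convex and non-decreasing, equals $t$ for $t\ge0$, and is at least $-r/2$. All UEs have the same loss, namely

$$
F^{\mathsf A}(\mathbf x)=\frac\lambda2\|\mathbf x\|^2+b\chi(\psi(\mathbf x))\qquad\text{or}\qquad
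F^{\mathsf B}(\mathbf x)=\frac\lambda2\|\mathbf x\|^2+b\psi(\mathbf x).
$$

The function $\psi$ is convex, $\frac32$-Lipschitz and $\frac1{2r}$-smooth. Both losses are therefore $\lambda$-strongly convex, with smoothness at most

$$
\lambda+\frac{3b}{r}=\lambda+\frac{3\sigma^2c}{64W^2}\le\mu ,
$$

where we used $W^2\ge c^2\kappa_c/\kappa\ge c\sigma^2/\mu$.

*Gaps.* Since $\psi(\mathbf 0)=r/2$, we have $\Delta_{\mathsf A}\le br=W$. For $t\ge0$, $\psi(t\mathbf u)\le(r-t)/2$. Minimizing over $t$ gives $\Delta_{\mathsf B}\ge b^2/(8\lambda)=\sigma^2c/(512\lambda W)$. By symmetry, neither gap depends on $\mathbf u$.

*Oracles.* The gradient contains the term $-b\chi'(\psi)\mathbf u$ on $\mathsf A$ and the term $-b\mathbf u$ on $\mathsf B$. The oracle multiplies this term by $\zeta/q$, where $\zeta$ is a fresh Bernoulli variable with mean

$$
q=\frac{b^2}{\gamma^2}=\frac{c}{64WJL}.
$$

It is unbiased, with variance at most $b^2/q=\gamma^2$. Use the same Bernoulli variables in both runs. With probability at least $1-kJLq\ge7/8$, they are all zero during the first $k$ rounds.

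*Agreement.* Consider the reference run on $\mathsf B$ with every $\zeta$ set to zero. Its replies depend on $\mathbf u$ only through the inner products with the queried points. It queries or announces at most $M$ points in $k$ rounds. Project these points onto the first $d$ coordinates and orthonormalize them in causal order.

Condition on the procedure's randomness and on the components of $\mathbf u$ along the earlier directions. The next direction is then fixed. By rotation invariance, the rest of $\mathbf u$ is uniform on a sphere of radius at most one in a subspace of dimension at least $d-M$. Its next component thus has second moment at most $1/(d-M)$.

If $\Pi$ is the projection onto all these directions, it follows that $\mathbb E\{\|\Pi\mathbf u\|^2\}\le M/(d-M)=1/32$. With probability at least $7/8$, therefore, $\|\Pi\mathbf u\|\le1/2$. In that case $\psi>0$ at every queried or announced point, and the two instances have the same losses and replies there. Both favorable events occur with probability at least $3/4$, and then both runs equal the reference run. ∎
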